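# Which surfaces polarize every network? A classification in arbitrary codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that attract or repel one another on a manifold can be trapped in states that are neither consensus nor polarization. We characterize the smooth closed surfaces in $\mathbb R^d$, for every $d$, on which this happens for no connected network. A trap here is a compact strict local minimizer of the disagreement function. Under attraction, all traps consist of consensus states exactly when the surface is a topological sphere with a *certificate*: a diffusion of Möbius transformations, not confined to a compact group, that does not increase the mean squared distance between any two points. With repulsion between two groups, all traps are polarized exactly when, in addition, every point has a unique diametral partner, the partner map is an intrinsic isometry, and some certificate satisfies two further inequalities. In both cases the induced metric is determined by the area and the 27 coefficients of the diffusion. It need not be round. We construct non-round convex surfaces in $\mathbb R^3$ with almost global consensus, and intrinsically non-round surfaces of higher codimension with almost global polarization, for every connected network.

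## 1 Introduction

Picture two parties whose opinions on many issues are governed by two core beliefs, so that each agent moves on a surface in a large Euclidean space. Allies attract each other. The parties either attract or repel each other. We ask which surfaces settle the outcome by themselves, whatever the number of agents, the graph and the weights.

Mi, Gonçalves and Markdahl [1] studied this model on hypersurfaces. They found sufficient conditions for locally stable polarization: two dimples under attraction, as on an apple, and two pimples under repulsion, as on a lemon. Their one global result concerns the round sphere, where a gauge transformation [2] reduces polarization to the consensus theorem of Markdahl, Thunberg and Gonçalves [3]. They proposed higher codimension as the next problem.

More is known about consensus. Markdahl showed that almost global consensus for all networks requires simple connectivity [4], asked whether it holds on boundaries of convex sets and gave a sufficient condition [5], and exhibited counterexamples on other surfaces [6]. McRae and Boumal [7] treated Stiefel manifolds. Sidorenko and Thunberg [8] characterized convergence of a different, discrete-time algorithm on star boundaries.

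Our contribution is a necessary and sufficient condition for the absence of unwanted traps, for both systems of [1] and for closed surfaces of any codimension (Theorems 7 and 9). It replaces the quantifier over all networks by inequalities on pairs of points, linear in 27 unknowns. Three consequences follow.

- The admissible metrics are rigid (Corollary 8). An arbitrarily small bump on the round sphere can destroy almost global consensus (§5.1).
- Polarization of every network forces an intrinsic antipodal symmetry (Theorem 9), although the surface need not be centrally symmetric (§5.2).
- Some non-round surfaces do have almost global convergence for all networks (Theorem 12).

Several ideas are borrowed. Summing second variations over conformal fields goes back to Lawson and Simons [9] and underlies [3]. Elworthy and Rosenberg [10] linked that method to stochastic flows. Convex duality in the weights appears in the landscape analysis of Rakoto Endor and Waldspurger [11]. Our contraction argument follows Furstenberg [12], and our passage from continuous to discrete local minimizers follows Kohn and Sternberg [13].

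## 2 Setup

### 2.1 Conformal features of the surface

Let $\mathcal M\subset\mathbb R^d$ be a compact, connected $C^\infty$ surface without boundary. Write $g$ for its induced metric, $\nu$ for its area measure and $D$ for its Euclidean diameter.

If $\mathcal M$ is a topological sphere, uniformization identifies its orientation-preserving conformal maps with the Möbius group $\Gamma\cong\mathrm{PSL}_2(\mathbb C)$. The Lie algebra $\mathfrak g$ of conformal vector fields has real dimension six. We use the standard *convergence property*: a sequence leaving every compact subset of $\Gamma$ has a subsequence such that, for some $p,p'\in\mathcal M$,

$$\gamma_j\to p'\quad\text{locally uniformly on }\mathcal M\setminus\{p\}.\tag{1}$$

### 2.2 Networks and their gradient flows

A *network* is a finite connected undirected graph with weights $a_{ij}>0$ on its edges. Its $N$ vertices form two nonempty groups $\mathcal V_{\rm u},\mathcal V_{\rm l}$. Let $\mathcal E_+$ and $\mathcal E_-$ be the sets of edges within and between the groups. For $\chi=(x_i)\in\mathcal M^N$, set

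$$V_\pm(\chi)=\frac12\sum_{\{i,j\}\in\mathcal E_+}a_{ij}\|x_i-x_j\|^2\pm\frac12\sum_{\{i,j\}\in\mathcal E_-}a_{ij}\|x_i-x_j\|^2 .$$

The dynamics is $\dot\chi=-\operatorname{grad}V_\pm$. A configuration is a *consensus* if all agents coincide. It is *polarized* if each group occupies one point and the two points differ.

### 2.3 Traps

**Definition 1.** A *trap* of a function $V$ is a nonempty compact set $\mathcal C$ on which $V$ is constant and such that $V>V(\mathcal C)$ on $U\setminus\mathcal C$ for some neighborhood $U$ of $\mathcal C$.

These are the compact strict local minimizers of [1]. They are Lyapunov stable. If $\mathcal M$ is analytic, they are asymptotically stable, by [1, Prop. 10] and the Łojasiewicz inequality. The set of global minimizers is always a trap.

Call an open set $U$ a *well* if $V$ takes a value in $U$ smaller than all its values on $\partial U$. The minimizers of $V$ over $\overline U$ then form a trap inside $U$. A well survives small changes of the weights, including the addition of weak edges.

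**Definition 2.** The surface is *concordant* if, for every network, every trap of $V_+$ consists of consensus configurations. It is *polarizing* if, for every network, every trap of $V_-$ consists of polarized configurations.

Concordance is necessary for almost global consensus of all networks, since a trap at a positive level retains an open set of trajectories. For analytic $\mathcal M$, being polarizing is likewise necessary for almost global polarization. Indeed, each point of a trap is then Lyapunov stable [14], and a consensus is never a local minimizer of $V_-$. Proposition 10 gives a converse under strict inequalities.

### 2.4 Certificates

Let $\mathcal M$ be a topological sphere. We let $\Gamma$ move all agents together, and $\Gamma^2$ move the two groups separately. For $r\in\{1,2\}$ and $X_0,\dots,X_m\in\mathfrak g^r$, consider the operator

$$\mathcal A=X_0+\sum_{a=1}^mX_a^2$$

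on functions of configurations. It generates the motion $\gamma_t\chi$, where $\gamma_t\in\Gamma^r$ is the flow of the Stratonovich equation $d\chi=X_0\,dt+\sqrt2\sum_{a\ge1}X_a\circ dW_a$.

Let $\Sigma\subset\Gamma^r$ be the closed semigroup generated by $\exp(tX_0)$ for $t\geq0$ and $\exp(tX_a)$ for $t\in\mathbb R$, $a\geq1$. By the support theorem [15], $\Sigma$ is the smallest closed set containing $\gamma_t$ almost surely for every $t\geq0$.

**Definition 3.** An operator $\mathcal A$ with $r=1$ is a *certificate* if $\Sigma$ is noncompact and

$$\mathcal Ak\leq0\quad\text{on }\mathcal M\times\mathcal M,\qquad k(x,y):=\|x-y\|^2.\tag{2}$$

The operator depends linearly on $X_0$ and on the positive semidefinite tensor $\sum_{a\ge1}X_a\otimes X_a$. It therefore has $6+21=27$ coefficients.

**Lemma 4.** *If $f$ is smooth on $\mathcal M^N$ and $\mathcal Af\leq0$, then every trap $\mathcal C$ of $f$ satisfies $\Sigma\mathcal C\subset\mathcal C$.*

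*Proof.* Take an open $U\supset\mathcal C$ with $f>f(\mathcal C)$ on $\overline U\setminus\mathcal C$. For $\chi\in\mathcal C$, let $\tau$ be the exit time of $\gamma_t\chi$ from $U$. Itô's formula gives $\mathbb Ef(\gamma_{t\wedge\tau}\chi)\leq f(\chi)$. Hence $\gamma_{t\wedge\tau}\chi\in\mathcal C$ almost surely, so $\tau>t$ and $\gamma_t\chi\in\mathcal C$. The closed set $\{\gamma:\gamma\chi\in\mathcal C\}$ thus contains $\Sigma$. ∎

**Lemma 5.** *Let $\mathcal A$ be a certificate, and let $L_X$ denote the Lie derivative.*

*(i) The area form satisfies*

$$L_{X_0}\nu+\sum_{a\geq1}L_{X_a}^2\nu=0.\tag{3}$$

*(ii) For every nonempty open $O\subset\mathcal M$, some sequence in $\Sigma$ satisfies (1) with $p\in O$.*

*(iii) Every smooth solution of (3) is a constant multiple of $\nu$.*

*Proof.* (i) Suppose a smooth function on $\mathcal M\times\mathcal M$ equals $Q_x(y-x)+O(|y-x|^3)$ in charts, where $Q$ is a field of quadratic forms. Applying $X$ to both variables replaces $Q$ by $L_XQ$. For $k$ we have $Q=g$.

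In dimension two, a conformal field satisfies

$$L_X(fg)=(Xf+f\operatorname{div}X)g,\qquad L_X(f\nu)=(Xf+f\operatorname{div}X)\nu.$$

So if the left side of (3) is $\phi\nu$, the quadratic part of $\mathcal Ak$ is $\phi g$. By (2), $\phi\leq0$. By Stokes' theorem, $\int\phi\,d\nu=0$. Hence $\phi=0$.

(ii) Let $J_t(x)$ be the Jacobian of $\gamma_t$ with respect to $\nu$. Itô's formula and (3) give

$$dJ_t=\sqrt2\,J_t\sum_{a\ge1}(\operatorname{div}X_a)(\gamma_tx)\,dW_a.$$

The divergences are bounded, so $\mathbb EJ_t(x)=1$. Normalize $\nu(\mathcal M)=1$, and take a closed disc $B\subset O$ of measure $\beta>0$. Then $\mathbb E\nu(\gamma_tB)=\beta$, whence

$$\mathbb P\big(\nu(\gamma_tB)\geq\beta/2\big)\geq\beta/2\quad\text{for all }t.\tag{4}$$

Consider the contraction semigroup $T_tf=\mathbb Ef(\gamma_t^{-1}\,\cdot)$ on $L^2(\Gamma)$. A function fixed by every $T_t$ is an average of its own translates, all of the same norm. By strict convexity it is invariant under $\Sigma$. A nonzero $L^2$ function has compact stabilizer, so only zero is fixed. By the mean ergodic theorem, the time averages of $T_tf$ tend to zero.

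For a compact $Z\subset\Gamma$ and a compact neighborhood $W$ of the identity,

$$\langle T_t1_W,1_{ZW}\rangle\geq\operatorname{Haar}(W)\,\mathbb P(\gamma_t\in Z).$$

Thus $\inf_t\mathbb P(\gamma_t\in Z)=0$. Together with (4), this yields $\gamma_j\in\Sigma$ leaving every compact set, with $\nu(\gamma_jB)\geq\beta/2$. A subsequence satisfies (1). We have $p\in B$, since otherwise $\nu(\gamma_jB)\to0$.

(iii) If $f\nu$ solves (3), the same Itô calculation gives $f(x)=\mathbb E[f(\gamma_tx)J_t(x)]$. Since $J_t>0$ has mean one, the closed sets where $f$ attains its maximum and its minimum are both $\Sigma$-invariant. Choose a point in each, and apply (ii) with $O$ avoiding these two points. Both sets contain $p'$, so $f$ is constant. ∎

## 3 Fruits

### 3.1 The string bag

We first build networks that get trapped when no certificate exists. Wrap each group around the surface as a fine, stiff mesh. Such a mesh can slide at almost no cost only by Möbius transformations. Weak additional edges can then hold it in place, unless a certificate prevents this.

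The *pair functions* on $\Gamma^r$ are indexed by $x,y\in\mathcal M$. For $r=1$ they are $\|\gamma x-\gamma y\|^2$. For $r=2$ they are

$$\|\gamma_{\rm u}x-\gamma_{\rm u}y\|^2,\qquad\|\gamma_{\rm l}x-\gamma_{\rm l}y\|^2,\qquad-\|\gamma_{\rm u}x-\gamma_{\rm l}y\|^2.$$

**Proposition 6.** *Suppose $\mathcal M$ is concordant and $r=1$, or polarizing and $r=2$. Then $\mathcal M$ is a topological sphere, and there is an operator $\mathcal A$ with noncompact $\Sigma\subset\Gamma^r$ such that $\mathcal A\|x_i-x_j\|^2\leq0$ for attracting pairs and $\mathcal A\|x_i-x_j\|^2\geq0$ for repelling pairs, at all positions.*

*Proof.* **Step 0: topology** (the argument of [4]). Choose $c>0$ so that points at Euclidean distance less than $c$ are joined by a unique shortest geodesic, depending continuously on them. Consider an attractive cycle with unit weights. On $\{V<c^2/2\}$, the free homotopy class of its geodesic polygon is locally constant.

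If $\mathcal M$ is not a sphere, it contains a smooth noncontractible loop. Sampling the loop gives $V=O(1/N)$. For large $N$, the noncontractible polygons in $\{V<c^2/2\}$ therefore form a well. Let the cycle be $\mathcal V_{\rm u}$, and attach one agent of $\mathcal V_{\rm l}$ by a weak edge. The resulting trap contradicts either hypothesis. So $\mathcal M$ is a sphere.

**Step 1: an alternative.** Let $K\subset\Gamma$ be the compact group of maps preserving $k$, embedded diagonally in $\Gamma^r$. Pair functions descend to $K\backslash\Gamma^r$. Choose a complement $\mathfrak m$ of the Lie algebra of $K$ in $\mathfrak g^r$, and use the chart $X\mapsto K\exp X$ on $\mathfrak m$.

The pairs (gradient, Hessian) at $0$ of finite nonnegative combinations of pair functions form a convex cone. Suppose first that it misses $\{0\}\times\{\text{positive definite forms}\}$. Then some nonzero linear functional is nonpositive on the cone and nonnegative on the latter set. Its second-order part is positive semidefinite. After diagonalizing that part, the functional reads

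$$\Phi\mapsto\frac d{dt}\Big|_0\Phi(\exp tX_0)+\sum_{a\geq1}\frac{d^2}{dt^2}\Big|_0\Phi(\exp tX_a),$$

with $X_0,X_1,\ldots\in\mathfrak m$ not all zero. The corresponding $\mathcal A$ satisfies the required inequalities.

If $\Sigma$ were compact, it would be a group. Let $\gamma_*$ minimize a pair function $\phi$ over $\Sigma$. From $\mathbb E\phi(\gamma_t\gamma_*)\leq\phi(\gamma_*)$, we see that $\phi$ is constant on $\Sigma\gamma_*=\Sigma$. Constancy of all pair functions gives $\Sigma\subset K$; for $r=2$, take $x=y$ in the third family to get $\gamma_{\rm u}=\gamma_{\rm l}$. This contradicts the choice of the $X_a$. The proposition follows in this case.

Otherwise some nonnegative combination $\Phi$ has a nondegenerate local minimum at $0$. There is then a compact neighborhood $B$ of $K$ with

$$\Phi>\Phi(\mathrm{id})\quad\text{on }B\setminus K.\tag{5}$$

The remaining steps turn (5) into a forbidden trap.

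**Step 2: a continuous bag.** Let $T$ be the surface of a regular tetrahedron, regarded as a Riemann surface. Choose a biholomorphism $T\to\mathcal M$. It is smooth on each closed face, because the cone angles are $\pi$ and the local coordinate at a vertex is $z^2$. Let $u_0:T\to\mathcal M^r$ have this map as each component. Define

$$\mathcal D(u)=\int_T\|\nabla u\|^2,\qquad\operatorname{dist}(u)=\min_{\kappa\in K}\|u-\kappa u_0\|_{L^2(T)}.$$

We use the following standard facts [16, 17]. An $H^1$ map from a two-sphere to $\mathcal M$ has an integer degree, continuous under strong $H^1$ convergence. In degree one its Dirichlet integral is at least $2\nu(\mathcal M)$, with equality exactly for biholomorphisms. The bound comes from the pointwise inequality $\|\nabla u\|^2\geq2\operatorname{Jac}u$, whose equality case is the same for all conformal metrics.

We claim that for all small $\delta>0$, maps $u\in H^1(T;\mathcal M^r)$ satisfy

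$$\operatorname{dist}(u)\leq\delta,\quad\mathcal D(u)\leq\mathcal D(u_0)\quad\Longrightarrow\quad u=\gamma u_0\text{ for some }\gamma\in B.\tag{6}$$

Otherwise take counterexamples $u_j$ with $\operatorname{dist}(u_j)\to0$. A subsequence converges weakly in $H^1$ to some $\kappa u_0$. The energy bound makes the convergence strong. Every component eventually has degree one, so the equality case gives $u_j=\gamma_ju_0$. By (1), $\gamma_j$ stays in a compact set. Hence $\gamma_j\to\kappa$, a contradiction.

Fix such a $\delta$, small enough that $\operatorname{dist}(u)>\delta$ whenever a component of $u$ is constant. By (6), $\mathcal D(u)\geq\mathcal D(u_0)$ whenever $\operatorname{dist}(u)\leq\delta$.

**Step 3: tying the bag.** Up to its coefficient, each term of $\Phi(\gamma)$ has the form $\|u^b(s)-u^{b'}(s')\|^2$, where $u=\gamma u_0$, the indices $b,b'$ label components, and $s,s'\in T$. Average each term over small neighborhoods of $s$ and $s'$. This defines an $L^2$-continuous functional $\Psi$, bounded on $\mathcal M^r$-valued maps.

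As the neighborhoods shrink, $\Psi(\gamma u_0)\to\Phi(\gamma)$ uniformly on $B$. By (5), we can fix them so that

$$\Psi(\gamma u_0)>\Psi(u_0)\quad\text{if }\gamma\in B\text{ and }\operatorname{dist}(\gamma u_0)=\delta.\tag{7}$$

Then, for some $\varepsilon>0$, every $u\in H^1(T;\mathcal M^r)$ with $\operatorname{dist}(u)=\delta$ satisfies

$$(\mathcal D+\varepsilon\Psi)(u)>(\mathcal D+\varepsilon\Psi)(u_0).\tag{8}$$

Indeed, counterexamples $u_j$ for $\varepsilon_j\to0$ would satisfy $\Psi(u_j)\leq\Psi(u_0)$ and $\mathcal D(u_j)\to\mathcal D(u_0)$. A subsequence converges weakly in $H^1$ and strongly in $L^2$. Its limit contradicts (6) and (7).

**Step 4: finitely many agents.** Divide each face of $T$ into $n^2$ equilateral triangles. Take $r$ copies of this mesh, with one agent at each vertex. For $r=2$ the copies are the two groups. For $r=1$ the partition is immaterial.

Let $u_\chi$ be the piecewise affine interpolant of $\chi$, with values in $(\mathbb R^d)^r$. Then

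$$\mathcal D(u_\chi)=\frac1{\sqrt3}\sum_{\text{mesh edges}}\|x_i-x_j\|^2.$$

Let $\bar u_\chi$ be the piecewise constant map taking the value at a nearest vertex. It is $\mathcal M^r$-valued, and

$$\|u_\chi-\bar u_\chi\|_{L^2}^2\leq Cn^{-2}\mathcal D(u_\chi).\tag{9}$$

The function $V_n(\chi)=\mathcal D(u_\chi)+\varepsilon\Psi(\bar u_\chi)$ is a weighted sum of squared distances. It has the signs of $V_+$ for $r=1$ and those of $V_-$ for $r=2$.

Let $\chi^n$ sample $u_0$ at the vertices. Since $u_0$ is smooth on each face, $u_{\chi^n}\to u_0$ in $H^1$, and $V_n(\chi^n)\to(\mathcal D+\varepsilon\Psi)(u_0)$.

Suppose that for infinitely many $n$, some $\chi$ has $\operatorname{dist}(u_\chi)=\delta$ and $V_n(\chi)\leq V_n(\chi^n)$. These interpolants are bounded in $H^1$, so a subsequence converges weakly in $H^1$ and strongly in $L^2$. By (9), the maps $\bar u_\chi$ have the same limit, which is therefore $\mathcal M^r$-valued. Lower semicontinuity of $\mathcal D$ contradicts (8).

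Thus $\{\chi:\operatorname{dist}(u_\chi)<\delta\}$ is a well for large $n$. If the two meshes are not yet joined, add one weak repulsive edge. No mesh is collapsed to a point anywhere in this well, so its trap contradicts the hypothesis. ∎

### 3.2 Apple: attraction between the groups

**Theorem 7.** *A smooth closed surface $\mathcal M\subset\mathbb R^d$ is concordant if and only if it is a topological sphere that admits a certificate.*

*Proof.* Necessity is Proposition 6. Conversely, a certificate satisfies $\mathcal AV_+\leq0$ for every network. Let $\chi$ belong to a trap $\mathcal C$. By Lemma 5(ii), choose $\gamma_j\in\Sigma$ satisfying (1), with $p$ different from every $x_i$. Lemma 4 gives $\gamma_j\chi\in\mathcal C$, and hence $(p',\dots,p')\in\mathcal C$. So $V_+$ vanishes on $\mathcal C$. As the graph is connected, every configuration in $\mathcal C$ is a consensus. ∎

**Corollary 8.** *The induced metric of a concordant surface solves the linear equation (3). It is determined, up to isometry, by its total area and the 27 coefficients of a certificate.*

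*Proof.* Identify $\mathcal M$ conformally with the Riemann sphere. A conformal metric is determined by its area form, and Lemma 5(i) and (iii) apply. ∎

The dimples of an apple are thus one obstruction to agreement among many. Whenever (3) has no admissible coefficients, some network of entirely cooperative agents disagrees forever from an open set of initial conditions.

### 3.3 Lemon: repulsion between the groups

Call $y$ a *partner* of $x$ if $\|x-y\|=D$. If every point has exactly one partner $\iota x$, put

$$k_{\rm uu}=k,\qquad k_{\rm ll}(x,y)=\|\iota x-\iota y\|^2,\qquad k_{\rm ul}(x,y)=D^2-\|x-\iota y\|^2.$$

Each of these is nonnegative and vanishes exactly when $x=y$.

**Theorem 9.** *A smooth closed surface $\mathcal M\subset\mathbb R^d$ is polarizing if and only if*

*(a) it is a topological sphere on which every point has exactly one partner;*

*(b) the partner map $\iota$ is a smooth isometry of $(\mathcal M,g)$; and*

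*(c) some certificate also satisfies $\mathcal Ak_{\rm ll}\leq0$ and $\mathcal Ak_{\rm ul}\leq0$.*

*Proof.* Assume (a)–(c). Substitute $x_i=y_i$ on $\mathcal V_{\rm u}$ and $x_i=\iota y_i$ on $\mathcal V_{\rm l}$. Up to a constant, $V_-$ becomes a positive combination of the three kernels along the edges of a connected graph. The proof of Theorem 7 shows that all $y_i$ coincide throughout any trap. These configurations are polarized.

Conversely, let $\mathcal M$ be polarizing, and take the operator of Proposition 6 with $r=2$. At least one of its two components has a noncompact semigroup. Exchanging the groups if necessary, assume it is the first. That component is a certificate. Let $\Sigma_{\rm u}$ be its semigroup, $\mathfrak h\subset\mathfrak g$ the Lie algebra generated by its fields, and $H$ the corresponding connected group.

**Step 1: $H$ contains all translations of some stereographic chart.** The group $H$ preserves no circle and no pair of points. Otherwise Lemma 5(ii), with $O$ disjoint from that set, would collapse the set. Nor does $H$ lie in a compact group.

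A proper real subalgebra of $\mathfrak{sl}_2(\mathbb C)$ is solvable or conjugate to $\mathfrak{su}_2$ or $\mathfrak{sl}_2(\mathbb R)$. The last two cases are now excluded. So either $\mathfrak h=\mathfrak g$, and we are done, or by Lie's theorem $\mathfrak h$ consists of fields $(\alpha z+\beta)\partial_z$ in some chart. Let $\mathfrak t$ be its ideal of translations.

- If $\mathfrak t=0$, then $\mathfrak h$ is abelian and its fields share a finite zero. Hence $H$ fixes two points.
- If $\dim\mathfrak t=1$, rotate so that $\mathfrak t=\mathbb R\partial_z$. All $\alpha$ are then real. The induced affine fields in the variable $\operatorname{Im}z$ include no nonzero constant field, so they share a zero. Hence $H$ preserves a horizontal line, which is a circle on the sphere.

Therefore $\dim\mathfrak t=2$. Denote the pole of the chart by $o$.

**Step 2: partners.** The set $Y=\{(x,y):\|x-y\|=D\}$ is a trap of $-\|x-y\|^2$. It is $\Sigma$-invariant by Lemma 4. Its projection $\mathcal M_0$ is closed and $\Sigma_{\rm u}$-invariant, and has at least two points.

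At a point of $\mathcal M_0\setminus\{o\}$, the fields in $\mathfrak h$ span the tangent plane. Krener's theorem [18] states that the forward reachable set from such a point has nonempty interior. So $\mathcal M_0$ contains a nonempty open set $O$. For the sequence of Lemma 5(ii), the complements of $\gamma_jO\subset\mathcal M_0$ shrink to a point. Hence $\mathcal M_0=\mathcal M$.

If $x$ had distinct partners $y,y'$, the configuration $(y,x,y')$ would minimize $V_-$ for a path with two repulsive edges. It is not polarized, which proves (a). The map $\iota$ has closed graph $Y$, so it is a continuous involution. Invariance of $Y$ now reads

$$\gamma_{\rm l}=\iota\gamma_{\rm u}\iota\quad\text{for }(\gamma_{\rm u},\gamma_{\rm l})\in\Sigma.\tag{10}$$

**Step 3: the partner map.** By (10), $\iota H\iota\subset\Gamma$. A nontrivial translation fixes only $o$. Its conjugate fixes only $\iota o$, and so is a translation in a chart with pole $\iota o$. Conjugation thus defines a continuous injective additive map of $\mathbb C$, which must be real-linear. In these two charts,

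$$\iota(z)=\alpha z+\beta\bar z+\text{const},\qquad|\alpha|\neq|\beta|.$$

So $\iota$ is a smooth diffeomorphism from $\mathcal M\setminus\{o\}$ to $\mathcal M\setminus\{\iota o\}$. It is its own inverse and $\iota o\neq o$, so it is also smooth at $o$.

In reciprocal coordinates at the poles, $\iota$ becomes

$$w\mapsto\frac{w\bar w}{\alpha\bar w+\beta w}+O(|w|^2).$$

Differentiability requires $(\alpha\bar w+\beta w)(\alpha'w+\beta'\bar w)=w\bar w$ for some $\alpha',\beta'$. This forces $\alpha\beta=0$. Hence $\iota^*g$ is conformal to $g$.

By (10), the second component of each field is the image of the first under $\iota$. The inequalities of Proposition 6 are therefore exactly those in (c). Finally, the proof of Lemma 5(i), applied to $k_{\rm ll}$, shows that the area form of $\iota^*g$ solves (3). By Lemma 5(iii), $\iota^*g$ is a constant multiple of $g$. The total areas agree, which proves (b). ∎

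In particular, a polarizing surface is concordant, and Corollary 8 applies to it. Strict inequalities give the stronger dynamical conclusion.

**Proposition 10.** *Let $\mathcal M$ be analytic, and let a certificate satisfy $\mathcal Ak<0$ off the diagonal. Then consensus is almost globally asymptotically stable under $V_+$ for every network. If moreover (a) and (b) hold and $\mathcal Ak_{\rm ll},\mathcal Ak_{\rm ul}<0$ off the diagonal, then polarization at partner points is almost globally asymptotically stable under $V_-$ for every network.*

*Proof.* In the second case, let the fields act on $\mathcal V_{\rm l}$ through $\iota$. In either case the set in question is the set of global minimizers, so it is asymptotically stable. At any other equilibrium,

$$\sum_{a\ge1}\operatorname{Hess}V_\pm(X_a,X_a)=\mathcal AV_\pm<0.$$

Such an equilibrium is linearly unstable.

Every trajectory converges to an equilibrium by Łojasiewicz's theorem. By the center-stable manifold theorem [19], each linearly unstable equilibrium has a neighborhood in which the points that remain forever form a null set. Countably many of these neighborhoods cover all such equilibria. The preimages of the null sets under the integer-time flow maps are null, and they contain every initial condition converging to one of these equilibria. ∎

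## 4 Sausages

The rigidity above might suggest that only round metrics qualify. Let $g_0$ be the round metric on the unit sphere $\mathcal S^2$, and consider

$$g_h=\frac{g_0}{h_1u_1^2+h_2u_2^2+h_3u_3^2},\qquad h\text{ near }(1,1,1).$$

The curvature at the first coordinate pole is $h_2+h_3-h_1$, and similarly at the others. So $g_h$ is round only if the $h_a$ coincide. For $h_1=h_2>h_3$ these are the sausage metrics of [20], also known as King–Rosenau metrics.

Every conformal field on $\mathcal S^2$ is the sum of a field $Y_e(u)=e-\langle e,u\rangle u$ and a rotation field $R_{e'}(u)=e'\times u$. With $e_1,e_2,e_3$ the standard basis, define

$$\mathcal A_h=\sum_{a=1}^3c_a\big(Y_{e_a}^2+R_{e_a}^2\big),\qquad c_a=\frac{h_1+h_2+h_3}{2}-h_a>0.$$

Its semigroup contains the flows of the $Y_{e_a}$, so it is noncompact. Write $\mathcal A_\circ$ for the case $h=(1,1,1)$.

For $c=\langle u,v\rangle$ we have $R_ec=0$ and $Y_ec=\langle e,u+v\rangle(1-c)$. It follows that

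$$\sum_aY_{e_a}^2c=2(1-c)^2,\qquad\sum_a(Y_{e_a}c)^2=2(1+c)(1-c)^2.$$

Therefore

$$\mathcal A_\circ f(c)=(1-c)^2\big((1+c)f'(c)\big)'.\tag{11}$$

In particular, $\mathcal A_\circ\|u-v\|^2=-\frac12\|u-v\|^4$.

**Lemma 11.** *Let $F_h:\mathcal S^2\to\mathbb R^d$ be a family of smooth embeddings inducing $g_h$. Suppose $k_h(u,v)=\|F_h(u)-F_h(v)\|^2$ tends to $\|u-v\|^2$ in $C^6$ as $h\to(1,1,1)$ within the family. Then $\mathcal A_hk_h\leq-\frac14\|u-v\|^4$ for all members with $h$ close enough to $(1,1,1)$.*

*Proof.* In a complex coordinate, write $Y_e=w\partial+\bar w\bar\partial$ with $w$ holomorphic. Then $R_e=\pm i(w\partial-\bar w\bar\partial)$. On functions of one point,

$$Y_e^2+R_e^2=4|w|^2\partial\bar\partial=\|Y_e\|^2\Delta_{g_0}.$$

Since $\sum_ac_a(1-u_a^2)=\sum_ah_au_a^2$, the operator $\mathcal A_h$ acts on such functions as the Laplacian of $g_h$. Integration by parts shows that the area form of $g_h$ solves (3).

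As in the proof of Lemma 5(i), the Taylor expansion of $\mathcal A_hk_h$ at the diagonal then has no terms of degree at most two. The function is symmetric in $u,v$, so its cubic term vanishes too. The remainder

$$S_h=\mathcal A_hk_h+\tfrac12\|u-v\|^4$$

therefore satisfies $|S_h|\leq C\|S_h\|_{C^4}\|u-v\|^4$, with $C$ independent of $h$. By hypothesis and (11), $\|S_h\|_{C^4}\to0$. ∎

**Theorem 12.** *(i) For all $h$ sufficiently close to $(1,1,1)$, the metric $g_h$ is induced on a convex surface in $\mathbb R^3$ on which consensus is almost globally asymptotically stable under $V_+$ for every network.*

*(ii) Fix $q_1,q_2,q_3>0$ and put $h_a=1-\varepsilon q_a$. There is a $d$ such that, for all sufficiently small $\varepsilon>0$, the metric $g_h$ is induced on a surface in $\mathbb R^d$ on which polarization is almost globally asymptotically stable under $V_-$ for every network.*

*Proof.* (i) We use the solution of Weyl's problem [21, 22]. An analytic metric of positive curvature on $\mathcal S^2$ is induced by an analytic convex embedding, unique up to Euclidean motions. Together with uniqueness, the a priori estimates imply that $C^\infty$ convergence of metrics to a positively curved limit gives $C^\infty$ convergence of suitably positioned embeddings. Lemma 11 and Proposition 10 now apply.

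(ii) Put $q(u)=\sum_aq_au_a^2$, and fix $\varepsilon_0>0$ with $\varepsilon_0q<1$. Give $\mathbb{RP}^2\times\mathcal S^1$ the analytic metric

$$\frac{q}{1-\varepsilon_0q\sin\tau}\,g_0+d\tau^2.$$

Every compact analytic Riemannian manifold has an analytic isometric embedding in some $\mathbb R^m$ [23]. Restrict such an embedding to a slice with $\varepsilon_0\sin\tau=\varepsilon$. This gives even analytic maps $\psi_\varepsilon:\mathcal S^2\to\mathbb R^m$ inducing $qg_0/(1-\varepsilon q)$, with all derivatives bounded uniformly in $\varepsilon$.

The map $\omega(y)=m^{-1/2}(e^{i\sqrt m\,y_j})_{j=1}^m$ immerses $\mathbb R^m$ isometrically in the unit sphere of $\mathbb R^{2m}$. Set

$$F(u)=u\otimes\omega\big(\sqrt\varepsilon\,\psi_\varepsilon(u)\big)\in\mathbb R^{6m}.$$

Both factors have unit length, so $F$ induces

$$g_0+\frac{\varepsilon q}{1-\varepsilon q}\,g_0=g_h.$$

As $\varepsilon\to0$, it converges smoothly to $u\otimes\omega(0)$. For small $\varepsilon$ it is therefore an embedding to which Lemma 11 applies. Moreover $\|F\|=1$ and $F(-u)=-F(u)$. Hence $\iota x=-x$ and $k_{\rm uu}=k_{\rm ll}=k_{\rm ul}$. Proposition 10 completes the proof. ∎

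## 5 Worked examples

### 5.1 Fruits of revolution

**Corollary 13.** *Suppose a concordant surface has the rotationally symmetric metric $\rho(s)(ds^2+d\theta^2)$, with $s\in\mathbb R$ and $\theta\in\mathbb R/2\pi\mathbb Z$. Then*

$$\rho(s)=\frac1{P(s)}\exp\Big(b\int_0^s\frac{d\sigma}{P(\sigma)}\Big),\qquad P(s)=p_-e^{-2s}+p_0+p_+e^{2s}>0,$$

*for some constants $b,p_-,p_0,p_+$.*

*Proof.* In the coordinate $\zeta=s+i\theta$, the fields of a certificate have complex coefficients $w_a$ in the span of $e^{-\zeta},1,e^\zeta$. Equation (3) says that $\int(\sum_{a\ge1}X_a^2-X_0)f\,d\nu=0$ for smooth $f$. For $f=f(s)$,

$$X_a^2f=(\operatorname{Re}w_a)^2f''+\operatorname{Re}(w_aw_a')f'.$$

The $\theta$-average of $w_aw_a'=(w_a^2)'/2$ is zero. That of $-\operatorname{Re}w_0$ is a constant $b$. That of $\sum_{a\ge1}(\operatorname{Re}w_a)^2$ is a nonnegative function $P$ of the stated form. Hence $(P\rho)'-b\rho$ is constant. Since $\rho=O(e^{-2|s|})$, the function $P\rho$ is bounded, and the constant is zero.

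If $P\equiv0$, every $X_a$ with $a\geq1$ is a multiple of $\partial_\theta$. Then (3) makes $X_0$ a Killing field too, and $\Sigma$ is compact, a contradiction. Thus $P\rho\geq0$ is a positive constant or is strictly monotone, so $P>0$. Integrate $(P\rho)'=b\rho$, and absorb the constant by scaling $P$ and $b$ together. ∎

In particular $\rho$ is analytic. A smooth surface of revolution that contains a round polar cap but has nonconstant curvature is therefore never concordant. Such surfaces can be strictly convex and arbitrarily $C^\infty$-close to the round sphere. For the question of [5] in $\mathbb R^3$, convexity is thus not sufficient, while Theorem 12 shows that roundness is not necessary.

### 5.2 Homogeneous spheres in higher codimension

**Corollary 14.** *Let $F:\mathcal S^2\to\mathbb R^d$ be a smooth embedding with $\langle F(u),F(v)\rangle=f(\langle u,v\rangle)$ for a smooth $f$. Its image is concordant if and only if $(1+c)f'(c)$ is nondecreasing on $[-1,1]$. It is polarizing if and only if, in addition, $(1-c)f'(c)$ is nonincreasing.*

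*Proof.* The induced metric is $f'(1)g_0$. Write the fields of any certificate as $X_a=Y_{v_a}+R_{v_a'}$. Some $v_a$ with $a\geq1$ is nonzero, since otherwise (3) makes all the fields rotations.

A bracket $[R_{e'},Y_e]$ is again a field of type $Y$. So on a rotation-invariant kernel, $\mathcal A$ acts as $\sum_{a\geq1}Y_{v_a}^2+Y_e$ for some $e$. Averaging the result over simultaneous rotations of the two points gives $\frac23\sum_{a\ge1}\|v_a\|^2$ times the action of $\mathcal A_\circ$. Thus $\mathcal A_\circ$ is the only operator that needs testing.

Now $k=2f(1)-2f(c)$, so (11) and Theorem 7 give the first assertion.

If the surface is polarizing, $\iota$ commutes with rotations and has no fixed point, so it is $u\mapsto-u$. Then $k_{\rm ll}=k$ and $k_{\rm ul}=\text{const}+2f(-c)$. By (11), $\mathcal A_\circ k_{\rm ul}\leq0$ is the second monotonicity condition. Conversely, that condition and $f'(1)>0$ imply $f'>0$ on $[-1,1]$. The antipode is then the unique partner, and Theorem 9 applies. ∎

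The strict form of the first condition corresponds to the sufficient condition on state-dependent gains in [3]. Its necessity comes from the string bag.

For example, let $F(u)=(u,\sqrt\varepsilon\,u\otimes u)$, so that $f(c)=c+\varepsilon c^2$. This surface is concordant exactly when $\varepsilon\leq1/2$, and polarizing exactly when $\varepsilon\leq1/6$. It is not centrally symmetric for any $\varepsilon>0$. For $1/6<\varepsilon<1/2$, two opponents starting at distinct points always move to partner points, yet some larger network has a trap that is not polarized.

## 6 Conclusions

On a smooth closed surface of any codimension, the absence of unwanted traps for all networks is decided by a Möbius diffusion acting on pairs of points. The diffusion determines the metric up to scale. Under repulsion, the surface must also have an isometric antipodal map. Sausages close to the round sphere show that these conditions leave room for non-round geometry.

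Three questions remain open. We deduce almost global convergence only for analytic surfaces with strict certificates, so the borderline cases are settled for traps alone. Our trapped networks come from a compactness argument that gives no bound on their size. Finally, the reduction to finitely many coefficients uses conformal invariance of the Dirichlet integral, and so does not extend as it stands to manifolds of dimension three or more.
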